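# Bounds on the Error of Linear Classifiers Given Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frigyik and Gupta bound the worst-case Bayes error $W$ of two classes with given moments by using linear decision boundaries. We show that for $G$ classes with a common covariance, the best guarantee this method can give is of order $\sqrt{W\ln G}$, up to factors polylogarithmic in the dimension. In particular, $W$ can be arbitrarily small while every linear classifier is wrong almost half the time.

## I. Introduction

When classes share a covariance matrix, it is usual to give each class an affine score and to choose the class with the largest score. We call such a rule a *linear classifier*. Linear discriminant analysis (LDA) and multinomial logistic regression have this form, and so does the Bayes classifier if the classes are Gaussian. Suppose that only the means and the covariance can be trusted. How much worse than the Bayes classifier can the best linear classifier be?

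Let $W$ be the supremum of the Bayes error over all class-conditional distributions with the given moments. Let $V$ be the supremum of the error of the best linear classifier. Frigyik and Gupta [1] bound $W$ from above for two classes in two steps: they pass from $W$ to $V$, and then they exchange an infimum and a supremum. They ask when the result is tight, and point to the exchange as a possible source of loss.

For two classes the first step loses nothing. We show that for many classes it can lose almost everything. For every $\epsilon>0$ we construct equally likely classes with identity covariance such that
$$W\le\epsilon,\qquad V\ge\tfrac12-\epsilon .$$
The distributions that defeat all linear classifiers are translates of a single distribution with iid symmetric coordinates.

We also determine the size of the loss. For $G$ classes with a common covariance in $\mathbb R^d$, we prove that
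$$V\le C\sqrt{W\ln G}\,(\ln d)^{3/2}.$$
Our examples have $V\ge c\sqrt{W\ln G}/\ln d$, with $G$ ranging from a power of $1/W$ to an exponential in $1/W$ (Corollary V.1 gives the precise statement). Throughout, $c$ and $C$ denote positive absolute constants.

The two-class problem is well understood. Chernoff [2] treated the real line, and Isii and Taga [3] found the sup-inf and inf-sup errors in $\mathbb R^d$ and also treated linear rules. Lanckriet et al. [4] compute a minimax hyperplane. Nishiyama [5] and Lasserre [6] bound the total variation distance between two measures from their moments. For many classes, the closest work is by Daniely, Sabato and Shalev-Shwartz [7], who show that linear classifiers are strictly weaker than all-pairs combinations of hyperplanes. Their distributions are unrestricted. Here the covariances must be equal, and *every* choice of distributions with the given moments must have small Bayes error. We know of no earlier separation of $V$ from $W$ in this setting.

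Section II gives definitions and a standard duality lemma. The construction is in Section III and the upper bound is in Section IV. Section V compares the bounds with each other and with the Gaussian error, and Section VI lists open questions. Three known tools are stated in the appendix.

## II. Bayes Error and Linear Error

Fix $G\ge2$ classes with priors $p_i>0$ and means $\mu_i\in\mathbb R^d$, $d\ge2$. The classes share a nonsingular covariance, which after a change of coordinates is the identity $I$. A tuple $\nu=(\nu_1,\dots,\nu_G)$ of probability measures with these moments is *admissible*. The error of a classifier $\phi$ is
$$e(\phi,\nu)=\sum_i p_i\,\nu_i\{x:\phi(x)\ne i\}.$$
The classifier is *linear* if there are affine functions $f_1,\dots,f_G$ such that $\phi(x)$ is the smallest index maximizing $f_i(x)$. Define
$$W=\sup_\nu\inf_\phi e(\phi,\nu),\qquad V=\sup_\nu\inf_{\phi\text{ linear}}e(\phi,\nu),\qquad U=\inf_{\phi\text{ linear}}\sup_\nu e(\phi,\nu).$$
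The argument of [1] is the chain $W\le V\le U$. A lower bound on $V$ therefore limits that argument, and also every refinement of it that avoids the exchange.

The next lemma is an instance of the usual duality for moment problems.

**Lemma II.1.** *There are polynomials $a_1,\dots,a_G$ of degree at most two such that $a_i\ge0$, $a_i+a_j\ge1$ for $i\ne j$, and $\sum_ip_i\int a_i\,d\nu_i=W$ for all admissible $\nu$.*

*Proof.* For a tuple $\xi$ of finite measures with second moments, let $b(\xi)=\inf_\phi\sum_i\xi_i\{\phi\ne i\}$. Let $M(\xi)$ be the tuple of matrices $\int(1,x)(1,x)^Td\xi_i$. On the open cone of positive definite tuples, put $\Psi(M)=\sup\{b(\xi):M(\xi)=M\}$. Since $b$ is superadditive and positively homogeneous, the finite function $\Psi$ is concave and positively homogeneous.

Take a supergradient of $\Psi$ at the moments $M_0$ of $(p_i\nu_i)_i$, and regard it as a tuple of quadratics $a_i$. Homogeneity gives $\sum_ip_i\int a_i\,d\nu_i=\Psi(M_0)=W$. For every $\xi$,
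$$\Psi(M_0)+b(\xi)\le\Psi(M_0+M(\xi))\le\Psi(M_0)+\sum_i\int a_i\,d\xi_i .$$
A unit mass at $x$ in class $i$ alone gives $a_i(x)\ge0$. Unit masses at $x$ in classes $i$ and $j$ give $a_i(x)+a_j(x)\ge1$. ∎

The lemma shows why $V=W$ when $G=2$ (compare [3]). For $0<t<1$, the open convex sets $\{a_1<t\}$ and $\{a_2<1-t\}$ are disjoint. Some linear classifier therefore has error at most $p_1\nu_1\{a_1\ge t\}+p_2\nu_2\{a_2\ge1-t\}$. The average of this bound over $t$ is at most $W$.

For $G\ge3$, some assumption on the covariances is needed for any comparison. Let three equally likely classes be uniform on the pairs $\{x_{ij}:j\ne i\}$, where
$$x_{12}=(2,0,1),\quad x_{13}=(-1,0,1),\quad x_{21}=(1,-1,0),\quad x_{23}=(1,2,0),\quad x_{31}=(0,1,2),\quad x_{32}=(0,1,-1).$$
Their moments confine the classes to disjoint lines, so $W=0$. But $\sum_{i\ne j}(f_i-f_j)(x_{ij})=0$ for all affine scores, so some point is misclassified and $V\ge1/6$. A common covariance excludes this kind of example.

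## III. Lower Bound for Worst-Case Linear Error

We place the classes along many disjoint semicircles with a common center. Neighbors on a semicircle are too close to be distinguished there, so their positions are repeated, magnified, in a block of coordinates reserved for that semicircle. A nonlinear classifier can identify the semicircle and then read only the relevant block.

A linear classifier reads all blocks at once. Since some blocks contain outliers, it must give nearly all of them a tiny weight. Unless it sacrifices a class, its scores are then nearly equal along a semicircle, and nearly equal scores cannot separate two concentric semicircles. We stack $L$ levels of this arrangement so that the sacrifices accumulate.

Fix $0<\delta\le1/8$, an integer $m$ that is sufficiently large in terms of $\delta$, and an integer $1\le L\le m^2$. Set
$$N=m^{26},\qquad R=m^{11},\qquad\rho=\delta m/4,\qquad k=\lceil16\ln N\rceil .$$

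*The semicircles.* There are unit vectors $v_1,\dots,v_N\in\mathbb R^k$ with $|\langle v_r,v_{r'}\rangle|\le1/2$ for $r\ne r'$. Indeed, by Hoeffding's inequality, a pair of normalized random sign vectors fails with probability at most $2e^{-k/8}\le2N^{-2}$. For $1\le u\le m$ put
$$x(r,u)=\rho\,(v_r\cos\alpha_u,\;v_r\sin\alpha_u)\in\mathbb R^{2k},\qquad\alpha_u=\pi\frac{u-1}{m-1}.$$
Then
$$|x(r,u+1)-x(r,u)|\le\delta,\qquad x(r,m)=-x(r,1),\qquad|x(r,u)-x(r',u')|\ge\rho\quad(r\ne r').\tag{III.1}$$

*The means.* Divide the coordinates into blocks $(\ell,r)$, with *level* $1\le\ell\le L+1$ and $1\le r\le N$. A block has $2k$ coordinates if $\ell\le L$, and $L$ coordinates if $\ell=L+1$.

The classes are all sequences $i=((r_1,u_1),\dots,(r_L,u_L))$, with equal priors. Put $r_0=1$. The mean $\mu_i$ equals

- $x(r_\ell,u_\ell)$ in block $(\ell,r_{\ell-1})$, for $1\le\ell\le L$;
- $\rho\,(u_1,\dots,u_L)$ in block $(L+1,r_L)$;
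- zero elsewhere.

We say that class $i$ *uses* these $L+1$ blocks. We have
$$G=m^{27L},\qquad d=NL(2k+1)\le m^{29},\qquad\|\mu_i\|_1\le L\rho(\sqrt{2k}+m)\le m^4.\tag{III.2}$$

*The distributions.* An observation from class $i$ is $X=\mu_i+Z$, where the coordinates of $Z$ are iid contaminated normal variables. With probability $q=1/(2R^2)$ a coordinate is *contaminated* and has law $N(0,R^2)$. Otherwise it has law $N(0,1/(2-2q))$. Thus $Z$ has covariance $I$.

Fix any linear classifier, with scores $f_i$. Call a class *good* if its conditional error probability is less than $1/2-\delta$.

**Lemma III.1.** *For each good class $i$ there is a set $E_i$ of at most $m^{23}$ coordinates with the following property. For every $j$ such that $h=f_i-f_j$ is not identically zero,*
$$h(\mu_i)>\delta|\nabla h|,\qquad\text{and}\qquad|\partial_ah|\le\frac{h(\mu_i)}{\delta R}\quad\text{for all }a\notin E_i .$$

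*Proof.* An observation from class $i$ is misclassified whenever $h(X)<0$. So if $h$ is constant, it is positive. Otherwise, condition on the set of contaminated coordinates. Then $h(X)$ is normal with mean $h(\mu_i)$ and variance at least $|\nabla h|^2/2$. If $h(\mu_i)\le\delta|\nabla h|$, the error is at least $\Pr\{N(0,1)>\sqrt2\delta\}\ge1/2-\delta$. This proves the first inequality.

Let $E_i$ be the set of coordinates at which the second inequality fails for some $j$. If some $a\in E_i$ is contaminated, the corresponding $h(X)$ has conditional standard deviation at least $R|\partial_ah|>h(\mu_i)/\delta$. The conditional error is then at least $(1-\delta)/2$. If $|E_i|>m^{23}=mR^2$, this happens with probability at least $1-e^{-m/2}\ge1-\delta$. The error would be at least $(1-\delta)^2/2\ge1/2-\delta$, a contradiction. ∎

Two good classes cannot have identical scores, since one of them would never be chosen. Adding the first inequality of Lemma III.1 for two distinct good classes $i,j$ gives
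$$\langle g,\mu_i-\mu_j\rangle>2\delta|g|,\qquad g=\nabla(f_i-f_j).\tag{III.3}$$

For a fixed level $\ell\le L$, let $T_i$ be the set of coordinates in the blocks that class $i$ uses at levels greater than $\ell$.

**Lemma III.2.** *Let $r\ne r'$. Suppose that the classes $i_1,\dots,i_m,j_1,\dots,j_m$ agree in their first $\ell-1$ pairs, that the $\ell$th pair of $i_u$ is $(r,u)$, and that the $\ell$th pair of $j_u$ is $(r',u)$. If all these classes are good, then $E_{i_u}\cap T_{j_v}$ or $E_{j_v}\cap T_{i_u}$ is nonempty for some $u,v$.*

*Proof.* Suppose that all these intersections are empty. Let $g_{uv}=\nabla(f_{i_u}-f_{j_v})$. These vectors are nonzero by (III.3), so we may rescale the scores to make $\max_{u,v}|g_{uv}|=1$.

The two numbers $(f_{i_u}-f_{j_v})(\mu_{i_u})$ and $(f_{j_v}-f_{i_u})(\mu_{j_v})$ are positive. Their sum is $\langle g_{uv},\mu_{i_u}-\mu_{j_v}\rangle\le2m^4$, by (III.2).

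Let $T$ be the union of the sets $T_i$ over all $2m$ classes. Each coordinate of $T$ lies outside $E_{i_u}$ or outside $E_{j_v}$. Lemma III.1 therefore gives
$$|g_{uv}(a)|\le\eta:=\frac{2m^4}{\delta R}\qquad\text{for all }u,v\text{ and all }a\in T.$$

The $2m$ means differ only on $T$ and in one common block of level $\ell$. Apply (III.3) to $i_u$ and $i_{u+1}$, for which $g=g_{uv}-g_{u+1,v}$. By (III.1) and (III.2),
$$2\delta|g|\le\delta|g|+2\eta\cdot2m^4,$$
so $|g|\le4\eta m^4/\delta$. The same bound holds for $g_{uv}-g_{u,v+1}$. Hence any two of the vectors $g_{uv}$ differ in norm by at most
$$\zeta:=2m\cdot\frac{4\eta m^4}{\delta}=\frac{16}{\delta^2m^2}.$$
In particular, all of them have norm at least $1-\zeta$.

In the common block of level $\ell$, the difference $\mu_{i_1}-\mu_{j_1}$ is a vector $z$ with $|z|\le2\rho$. By (III.1), the difference $\mu_{i_m}-\mu_{j_m}$ equals $-z$ in that block. Adding (III.3) for these two pairs gives
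$$4\delta(1-\zeta)\le\langle g_{11}-g_{mm},z\rangle+4\eta m^4\le2\rho\zeta+4\eta m^4=\frac8{\delta m}+\frac8{\delta m^3}.$$
This is false for large $m$. ∎

**Theorem III.1.** *Let $0<\delta\le1/8$, $m\ge m_0(\delta)$ and $1\le L\le m^2$. There are $G=m^{27L}$ equally likely classes with identity covariance, in dimension at most $m^{29}$, such that*
$$W\le\frac{C\,L\ln m}{\delta^2m^2},\qquad V\ge\Big(\frac12-2\delta\Big)\Big(1-e^{-L/(2m)}\Big).$$

*Proof.* We first bound $W$ by decoding level by level. Given $r_{\ell-1}$, find the point $x(r,u)$ nearest to the observation in block $(\ell,r_{\ell-1})$, and set $r_\ell=r$. At the end, recover $u_1,\dots,u_L$ by rounding block $(L+1,r_L)$ to $\rho\mathbb Z^L$.

By (III.1), this rule is correct if $X-\mu_i$, restricted to the $L(2k+1)$ coordinates that class $i$ uses, has norm less than $\rho/2$. For every admissible distribution, Markov's inequality bounds the failure probability by $4L(2k+1)/\rho^2$. This proves the bound on $W$.

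To bound $V$, take the distributions constructed above and any linear classifier. For a sequence $\pi$ of $\ell$ pairs, let $\gamma(\pi)$ be the fraction of good classes among the classes that begin with $\pi$. We show by downward induction on $\ell$ that
$$\gamma(\pi)\le\beta_\ell:=\delta+(1-\delta)\Big(1-\frac1{2m}\Big)^{L-\ell}.\tag{III.4}$$
For $\ell=L$ this is trivial. Now let $\pi$ have length $\ell-1$. Call $r$ *intact* if $\gamma(\pi,(r,u))\ge\delta$ for every $u$. We claim that at most $N/2$ values of $r$ are intact.

Suppose otherwise. Choose an intact $r$ uniformly at random. For each $u$, choose $i_u$ uniformly among the good classes that begin with $(\pi,(r,u))$. Choose $r'$ and $j_1,\dots,j_m$ independently in the same way.

The law of $i_u$ is at most $2/\delta$ times the uniform law on the classes that begin with $\pi$ and have $u_\ell=u$. Under that uniform law, each of $r_\ell,\dots,r_L$ is uniform, so a given block of level greater than $\ell$ is used with probability $1/N$. A given coordinate therefore lies in $T_{i_u}$ with probability at most $2/(\delta N)$, and likewise for $T_{j_v}$.

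Since the two families are independent, the probability that $r=r'$ or that some intersection in Lemma III.2 is nonempty is at most
$$\frac2N+2m^2\cdot m^{23}\cdot\frac2{\delta N}=\frac2N+\frac4{\delta m}<1 .$$
This contradicts Lemma III.2 and proves the claim.

It follows that $\gamma(\pi,(r,u))<\delta$ for at least a fraction $1/(2m)$ of the pairs $(r,u)$. Hence
$$\gamma(\pi)\le\frac\delta{2m}+\Big(1-\frac1{2m}\Big)\beta_\ell=\beta_{\ell-1},$$
which proves (III.4). The error of the classifier is thus at least
$$\Big(\frac12-\delta\Big)(1-\beta_0)\ge\Big(\frac12-2\delta\Big)\Big(1-e^{-L/(2m)}\Big).\qquad∎$$

**Corollary III.1.** *For every $\epsilon>0$ there are equally likely classes with identity covariance for which $W\le\epsilon$ and $V\ge1/2-\epsilon$.*

*Proof.* Take $\delta=\min\{\epsilon/3,1/8\}$, $L=\lceil2m\ln(1/\delta)\rceil$ and $m$ large. ∎

## IV. Upper Bound for Worst-Case Linear Error

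To show that the construction is nearly extremal, we build linear classifiers from strategies in a guessing game. A class $Y$ is drawn from the prior. A *query* is a positive semidefinite matrix $B$. It costs $\sqrt{\operatorname{tr}B}$, and its answer is $B^{1/2}\mu_Y$ plus a fresh standard Gaussian vector. A *strategy* chooses queries as functions of the earlier answers, stops almost surely, and outputs a guess $\hat Y$.

The first lemma combines Poisson correlated sampling [8] with the conversion of decision trees into linear classifiers from [7].

**Lemma IV.1.** *For every strategy, $V\le\Pr\{\hat Y\ne Y\}+\mathbb E[\text{total cost}]$.*

*Proof.* Fix admissible distributions, and let $X$ be an observation from class $Y$. For each round take an independent unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$.

To *run the strategy at* $x\in\mathbb R^d$, answer a query $B$ as follows. Select the point $(y,t)$ of that round's process that maximizes
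$$\langle y,B^{1/2}x\rangle-|y|^2/2-\ln t,\tag{IV.1}$$
and return $y$. By Fact 1 of the appendix, $y$ has law $N(B^{1/2}x,I)$. Moreover, two inputs $x,x'$ select different points with probability at most $|B^{1/2}(x-x')|$.

The run at $\mu_Y$ thus has the law of the game. Given $Y$, the vector $X-\mu_Y$ is independent of the processes and has second moment matrix $I$. So $\mathbb E|B^{1/2}(X-\mu_Y)|\le\sqrt{\operatorname{tr}B}$ for each query $B$ of this run. Summing over the first round of disagreement shows that the runs at $X$ and $\mu_Y$ differ with probability at most the expected total cost.

Call $(X,Y)$ *successful* if the two runs select the same points, each as a unique maximizer, and end with the guess $Y$. By averaging, we can fix the processes so that the probability of failure is at most $\Pr\{\hat Y\ne Y\}+\mathbb E[\text{total cost}]$.

Let $J$ be the set of classes $i$ whose run at $\mu_i$ ends with the guess $i$. For $i\in J$, let $h_{i,n}(x)$ be the affine function (IV.1) selected in round $n$ of that run, and let $h_{i,n}=0$ after the run stops. For $\omega>0$ define
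$$f_i=\sum_n\omega^nh_{i,n}\quad(i\in J),\qquad f_i=-1/\omega\quad(i\notin J).$$

Suppose that $(X,Y)$ is successful, with $Y=i$. For $j\in J\setminus\{i\}$, the runs at $\mu_i$ and $\mu_j$ end with different guesses. Consider the first round $n$ in which they select different points. They make the same query in that round, so $h_{i,n}(X)>h_{j,n}(X)$, while all earlier terms agree.

Hence $f_i(X)$ is the unique largest score for all small $\omega$. Let $\omega\to0$ and apply dominated convergence. ∎

To construct a cheap strategy, take the polynomials of Lemma II.1. Let $A_i\succeq0$ be the matrix of the quadratic part of $a_i$, and put
$$\epsilon_i=a_i(\mu_i)+\operatorname{tr}A_i,\qquad\text{so that}\qquad\sum_ip_i\epsilon_i=W.$$
We will play the game only with classes for which $\epsilon_i\le1/8$. Write $\lambda=\ln d$.

At any stage, let $w$ be the posterior law of $Y$, let $H$ be its entropy, and let $S$ be the posterior covariance of $\mu_Y$. Put $A=\sum_iw_iA_i$. Following $S$ under Gaussian observations is the idea of stochastic localization [9]. We measure progress by $H$ and by
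$$F(A,S)=\operatorname{tr}\big[A\big(\ln(S+I)-\ln A\big)\big].$$
Since $A\preceq I$, we have $F\ge0$.

After a query, the expectation of the new $A$ is $A$. The expectation $S'$ of the new $S$ satisfies $0\preceq S'\preceq S$. Let $\Delta H$ and $\Delta F$ be the expected decreases of $H$ and $F$ under a query $B$. Facts 2 and 3 of the appendix, with Jensen's inequality, give
$$\Delta H\ge\tfrac12\operatorname{tr}(BS'),\qquad\Delta F\ge F(A,S)-F(A,S')\ge\operatorname{tr}\big(K_1(S-S')\big),\tag{IV.2}$$
where
$$K_\theta=\int_\theta^\infty(S+uI)^{-1}A\,(S+uI)^{-1}\,du .$$
In particular, $H$ and $F$ are nonnegative supermartingales under any strategy.

**Lemma IV.2.** *Suppose that $\max_iw_i\le1/2$ and $\operatorname{tr}S\le d^6$. For every $s>0$ there are a number $\tau\ge1/(48\lambda d^6)$ and a query of cost at most $5\tau\sqrt{s\lambda}$ such that*
$$\tau\le8\,\Delta F+\frac{192\lambda}s\,\Delta H .$$

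*Proof.* Draw $i$ and $j$ independently from $w$, and let $\bar\mu$ be the posterior mean of $\mu_Y$. Evaluate $a_i+a_j$ at $\mu_i+\mu_j-\bar\mu$ and take expectations. Since $i\ne j$ with probability at least $1/2$,
$$\frac14\le\sum_iw_ia_i(\mu_i)+\operatorname{tr}(AS)=\sum_iw_i\epsilon_i+\operatorname{tr}\big(A(S-I)\big).$$

Let $\Pi_u$ be the spectral projection of $S$ onto $[u,\infty)$. Choose $\theta\in[1,d^6]$ to maximize $\theta\operatorname{tr}(A\Pi_\theta)$. Write $\Pi=\Pi_\theta$ and $\tau=\operatorname{tr}(A\Pi)$. Then
$$\frac18\le\operatorname{tr}\big(A(S-I)\big)\le\int_1^{d^6}\operatorname{tr}(A\Pi_u)\,du\le6\lambda\theta\tau .$$
Thus $1/\theta\le48\lambda\tau$, which gives the lower bound on $\tau$. Since $\operatorname{tr}A\le1/8$, we also have $\operatorname{tr}(AS)\le12\lambda\theta\tau$.

Let $K=K_\theta$, so that $0\preceq K\preceq K_1$. For any function $g$, we have $\operatorname{tr}(Kg(S))=\operatorname{tr}\big(Ag(S)(S+\theta I)^{-1}\big)$. Hence
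$$\operatorname{tr}(K\Pi)\le\frac\tau{2\theta}\le24\lambda\tau^2,\qquad\frac\tau2\le\operatorname{tr}(K\Pi S)\le\tau,\qquad\operatorname{tr}(KS)\le12\lambda\tau.\tag{IV.3}$$
Make the query $B=s\,\Pi K\Pi$. Its cost is at most $5\tau\sqrt{s\lambda}$.

For $D\succeq0$, the Cauchy–Schwarz inequality gives
$$|\operatorname{tr}(K\Pi D)|^2\le\operatorname{tr}(\Pi K\Pi D)\operatorname{tr}(KD).$$
Apply it with $D=S-S'$ and with $D=S'$. Both matrices lie between $0$ and $S$, so (IV.2) and (IV.3) give
$$\frac\tau2\le\operatorname{tr}\big(K\Pi(S-S')\big)+\operatorname{tr}(K\Pi S')\le\sqrt{\tau\,\Delta F}+\sqrt{\frac{2\Delta H}s\cdot12\lambda\tau}.$$
Square this, use $(x+y)^2\le2x^2+2y^2$, and divide by $\tau/4$. ∎

**Theorem IV.1.** *For any priors, any means and any common nonsingular covariance,*
$$V\le C\min\Big\{dW,\ \sqrt{W\ln G}\,(\ln d)^{3/2}\Big\}.$$
*The same bound holds with $d$ replaced by $\min\{d,G\}$.*

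*Proof.* We may assume $W\le1/16$. Discard the classes with $\epsilon_i>1/8$ by giving them very negative constant scores. Their total prior is at most $8W$, which we add to the error. After the remaining priors are renormalized, $\mathbb E\,\epsilon_Y\le2W$.

Let $i\ne j$ be remaining classes and let $z=\mu_j-\mu_i$. Since $a_j(\mu_j)\le1/8$,
$$\frac78\le a_i(\mu_j)\le a_i(\mu_i+z)+a_i(\mu_i-z)=2a_i(\mu_i)+2z^TA_iz .$$
Therefore
$$(\mu_j-\mu_i)^TA_i(\mu_j-\mu_i)\ge1/4.\tag{IV.4}$$

In particular, $|\mu_j-\mu_i|^2\ge1/(4\epsilon_i)$. By Markov's inequality, the nearest-mean rule on the remaining classes has error at most $16d\epsilon_i$ on class $i$. This rule is linear, so $V\le24dW$. If $W<d^{-2}$, the second bound follows as well. Assume from now on that $W\ge d^{-2}$.

*The strategy.* First make the query $d^{-3}I$, at cost $1/d\le\sqrt W$. Then repeatedly apply the first of the following rules that is applicable.

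1. If $\operatorname{tr}S>d^6$, stop and guess arbitrarily.
2. If some $w_i>1/2$, make the query $B=32\ln(G/W)\,A_i$. If the answer is closer to $B^{1/2}\mu_i$ than to every other $B^{1/2}\mu_j$, stop and guess $i$.
3. Make the query of Lemma IV.2 with $s=(\ln G)/W$.

*Rule 1.* The first answer, multiplied by $d^{3/2}$, estimates $\mu_Y$ with error covariance $d^3I$. So $\mathbb ES\preceq d^3I$ after that query. Since $\operatorname{tr}S$ is a nonnegative supermartingale, rule 1 is ever used with probability at most $d^4/d^6\le W$.

*Rule 2.* By (IV.4), the squared distance from $B^{1/2}\mu_i$ to every other $B^{1/2}\mu_j$ is at least $8\ln(G/W)$. So if $Y\in\{i,j\}$, the comparison of these two points is wrong with probability at most $W/G$.

Each use of rule 2 therefore stops with conditional probability at least $(1-W)/2\ge1/4$, and stops with a wrong guess with conditional probability at most $W$. The event $D_n$ that the rule is used an $n$th time has probability at most $(3/4)^{n-1}$. The rule thus contributes at most $4W$ to the error.

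At the $n$th use we have $\operatorname{tr}A_i\le2\operatorname{tr}A$, and
$$\mathbb E[\mathbf 1_{D_n}\operatorname{tr}A]=\mathbb E[\mathbf 1_{D_n}\operatorname{tr}A_Y]\le2W .$$
By Cauchy–Schwarz, the expected total cost of rule 2 is at most
$$\sum_{n\ge1}8\sqrt{2W\ln(G/W)}\,(3/4)^{(n-1)/2}\le C\sqrt{W\lambda\ln G}.$$

*Rule 3.* Let $A_0=\mathbb EA_Y$ and $t=\operatorname{tr}A_0\le2W$. By concavity and monotonicity, after the first query
$$\mathbb EF\le F(A_0,d^3I)\le t\ln(1+d^3)+t\ln(d/t)\le14W\lambda,$$
where we used $W\ge d^{-2}$. Also $H\le\ln G$.

The expected decreases of a nonnegative supermartingale sum to at most its initial expectation. Summing Lemma IV.2 over all uses of rule 3 therefore gives
$$\mathbb E\sum\tau\le112W\lambda+\frac{192\lambda\ln G}s=304W\lambda .$$
Each $\tau$ is at least $1/(48\lambda d^6)$, so rule 3 is used finitely often and the strategy stops almost surely. The expected total cost of rule 3 is at most
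$$5\sqrt{s\lambda}\cdot304W\lambda=C\sqrt{W\ln G}\,\lambda^{3/2}.$$
Lemma IV.1 now gives the second bound.

Finally, if $d>G$, project onto a $G$-dimensional subspace that contains all differences of means. The projected problem has no smaller $V$, because its linear classifiers are available in $\mathbb R^d$. It has no larger $W$, because its distributions can be extended by independent Gaussian coordinates without changing the Bayes error. ∎

## V. Comparison of the Bounds, and to Error With Gaussians

Let $V^*(w,G,d)$ be the supremum of $V$ over all problems with a common covariance, at most $G$ classes, dimension at most $d$, and $W\le w$.

**Corollary V.1.** *If $w$ is sufficiently small, $w^{-14}\le G\le e^{1/w}$ and $d\ge w^{-30}$, then*
$$c\,\frac{\sqrt{w\ln G}}{\ln d}\le V^*(w,G,d)\le C\sqrt{w\ln G}\,(\ln d)^{3/2}.$$

*Proof.* The upper bound is Theorem IV.1. For the lower bound, apply Theorem III.1 with $\delta=1/8$ and
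$$m=\Big\lceil C_1\sqrt{(\ln G)/w}\,\Big\rceil,\qquad L=\Big\lfloor\frac{\ln G}{27\ln m}\Big\rfloor,$$
where $C_1$ is a large constant.

Since $1/w\le G^{1/14}$, we have $m^{27}\le G$ for small $w$, so $L\ge1$. Since $\ln G\le1/w$, we have $L\le m$ and $m^{29}\le w^{-30}\le d$. The example has at most $G$ classes and satisfies $W\le C(\ln G)/m^2\le w$. Finally,
$$V\ge\frac{cL}m\ge c\,\frac{\sqrt{w\ln G}}{\ln m},$$
and $\ln m\le\ln d$. ∎

The Gaussian assumption gives no warning of this behavior. In the construction, any two means are at distance at least $\rho$. For Gaussian classes the error of LDA is therefore at most $Ge^{-\rho^2/8}$. With $\delta$ fixed, $L=\lceil2m\ln(1/\delta)\rceil$ and $m\to\infty$, one set of means and covariances gives the following errors.

| Distributions | Classifier | Error |
|---|---|---|
| Gaussian | LDA | $e^{-\Omega(m^2)}$ |
| Any admissible | Bayes | $O((\ln m)/m)$ |
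| Contaminated normal | Best linear | at least $1/2-3\delta$ |

## VI. Discussion and Some Open Questions

For two classes, all the slack in the upper bound of [1] comes from exchanging the infimum and the supremum. For many classes, the restriction to linear boundaries can by itself raise the error from $W$ to about $\sqrt{W\ln G}$, and with a common covariance it cannot raise it much further.

The examples with constant linear error have a very large number of classes. This cannot be avoided, because Theorem IV.1 gives $V\le C\sqrt W(\ln G)^2$ in every dimension. We have not optimized the exponents in the construction. The largest possible ratio $V/W$ lies between $cG^{1/27}/\ln G$, obtained with $L=1$, and $CG$. Its exact order is open.

The two sides of Corollary V.1 differ by a factor $(\ln d)^{5/2}$. We do not know whether $V\le C\sqrt{W\ln G}$ holds with no dependence on the dimension. Our upper bound also lets the classifier depend on the distributions, and we do not know whether it holds for the larger quantity $U$.

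Finally, the value $1/2$ in Corollary III.1 arises because, for each pattern of contamination, we charge a sacrificed class for only one nearby hyperplane. It remains open whether $V$ can approach $1$ while $W$ approaches $0$.

## Appendix: Three Known Tools

**Fact 1** (Poisson selection; see [8]). *Given a positive probability density $\varphi$ on $\mathbb R^d$, select the point $(y,t)$ of a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$ that minimizes $t/\varphi(y)$. The point is almost surely unique, and $y$ has density $\varphi$. Two densities at total variation distance $\Delta$ select different points with probability at most $2\Delta$.*

For completeness, the values $t/\varphi(y)$ form a unit-rate Poisson process on $(0,\infty)$, which gives uniqueness. The selected $y$ has density $\int_0^\infty e^{-t/\varphi(y)}dt=\varphi(y)$. Two densities select the same point with probability
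$$\int\left[\int\max\Big\{\frac{\varphi_1(y')}{\varphi_1(y)},\frac{\varphi_2(y')}{\varphi_2(y)}\Big\}dy'\right]^{-1}dy\ \ge\ \frac{\int\min(\varphi_1,\varphi_2)}{\int\max(\varphi_1,\varphi_2)}=\frac{1-\Delta}{1+\Delta}\ge1-2\Delta .$$
For $N(b,I)$ and $N(b',I)$ one has $2\Delta\le|b-b'|$.

**Fact 2** (Guo, Shamai and Verdú [10]). *Let $\xi$ be a random vector with finite second moments, and let $O_\gamma=\sqrt\gamma\,\xi+Z$ with $Z$ an independent standard Gaussian vector. The mutual information between $\xi$ and $O_1$ is*
$$\frac12\int_0^1\mathbb E\big|\xi-\mathbb E[\xi\mid O_\gamma]\big|^2d\gamma,$$
*and the integrand is nonincreasing in $\gamma$.*

We use this with $\xi=B^{1/2}\mu_Y$. The integrand at $\gamma=1$ is then $\operatorname{tr}(BS')$.

**Fact 3** (Lieb; Lindblad [11]). *The function $\operatorname{tr}[A(\ln P-\ln A)]$, with $0\ln0=0$, is jointly concave in $A\succeq0$ and $P\succ0$.*

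Its gradient in $P$ is $\int_0^\infty(P+uI)^{-1}A(P+uI)^{-1}du$, by the integral representation of the logarithm. This matrix is positive semidefinite, so the function is increasing in $P$.

## References

[1] B. A. Frigyik and M. R. Gupta, "Bounds on the Bayes error given moments," arXiv:1105.2952, 2011.

[2] H. Chernoff, "A bound on the classification error for discriminating between populations with specified means and variances," in *Studi di probabilità, statistica e ricerca operativa in onore di Giuseppe Pompilj*, 1971.

[3] K. Isii and Y. Taga, "Bound on the classification error for discriminating between multivariate populations with specified means and covariance matrices," *Ann. Statist.*, vol. 6, no. 1, pp. 132–141, 1978.

[4] G. R. G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, and M. I. Jordan, "A robust minimax approach to classification," *J. Mach. Learn. Res.*, vol. 3, pp. 555–582, 2002.

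[5] T. Nishiyama, "Lower bounds for the total variation distance given means and variances of distributions," arXiv:2212.05820, 2022.

[6] J. B. Lasserre, "A hierarchy of convex relaxations for the total variation distance," arXiv:2401.01086, 2024.

[7] A. Daniely, S. Sabato, and S. Shalev-Shwartz, "Multiclass learning approaches: A theoretical comparison with implications," arXiv:1205.6432, 2012.

[8] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. on Information Theory*, vol. 64, no. 11, pp. 6967–6978, 2018.

[9] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, pp. 532–569, 2013.

[10] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. on Information Theory*, vol. 51, no. 4, pp. 1261–1282, 2005.

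[11] G. Lindblad, "Expectations and entropy inequalities for finite quantum systems," *Commun. Math. Phys.*, vol. 39, pp. 111–119, 1974.
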